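\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Optimal trimming levels for classification with convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a distribution must be trimmed before a rule fitted on $n$
observations loses no more on what is left than the best rule loses on the
whole? We answer this question for convex losses, with no assumption on the
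distribution. If some power $\ell^{1/(1+\gamma)}$, $\gamma>0$, of the loss is
convex, then a proportion of order $(d+\ln(1/\delta))/n$ suffices for a model
of dimension $d$ at confidence $1-\delta$. The inequality has leading constant
one and no remainder, the order is optimal, and the rule is computed by convex
programming. For linear classifiers the condition on the loss is also
necessary. It holds for the squared hinge and exponential losses, whereas the
hinge and logistic losses need a proportion of order at least $\sqrt{d/n}$. We
also select the trimming level and the model from the data, and prove an oracle
inequality with fast rates for this choice.
\end{abstract}

\section{Introduction}

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent observations from a distribution
$P$ on $\{-1,1\}\times\R^p$. A linear classifier
$g_\theta(x)=\sign\langle\theta,x\rangle$ is judged by its error
$R(g_\theta)=P(g_\theta(X)\ne Y)$, but it is usually trained with a convex loss
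$\phi(Y\langle\theta,X\rangle)$. Such a loss is unbounded. A single observation
can therefore determine the fitted rule, and a region too rare to appear in the
sample can determine its risk.

Trimming addresses both difficulties. Agull\'o Antol\'in, del Barrio and Loubes
\cite{ABL} proposed to evaluate a classifier on the most favourable
distribution obtained by removing a proportion $\alpha$ of $P$. For the $0$--$1$
loss they chose $\alpha$ and the model by penalization, and obtained oracle
bounds with a remainder of order $\sqrt{d\ln(n)/n}$. They left open the
construction of a feasible version for convex losses. Their analysis rests on
the fact that the trimmed $0$--$1$ risk is a function of the untrimmed one.
Nothing similar holds for an unbounded loss.

Known results for convex losses restrict the distribution. Minimization of
trimmed losses goes back to \cite{Rou}, and its iterative form is analysed in
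\cite{SS} under a model for the clean data. Median-of-means and trimmed-mean
procedures \cite{LM,CLL,OR} attain fast rates under moment, small-ball or
Bernstein conditions, and \cite{PZ} treats a class of bounded exp-concave
losses. The closest work is that of Mourtada, Va\v{s}kevi\v{c}ius and
Zhivotovskiy \cite{MVZ} on the squared loss. They allow arbitrary covariates,
assume $\E[Y^2|X]\le B^2$ with $B$ known, and obtain an excess risk of order
$B^2(d\ln(n/d)+\ln(1/\delta))/n$ with a nonlinear predictor. For the untrimmed
risk, both an assumption on $Y$ and a nonlinear predictor are necessary
\cite{MVZ,Sha}.

We show that all such conditions can be exchanged for a trimming proportion of
order $(d+\ln(1/\delta))/n$. The loss need not be bounded or smooth, and it need
not depend on the parameter through a linear form. Its level sets may have
infinite Vapnik--Chervonenkis dimension, and the proof does not use uniform
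convergence. Its main device is to replace each loss by a hinge function whose
kink is placed at random. The stability of the resulting fit is then bounded by
counting the observations that sit exactly at their kinks.

Section~\ref{s:trim} introduces the trimmed risk and the class of losses.
Section~\ref{s:main} states the results, describes the procedure and applies it
to sparse linear classifiers. Section~\ref{s:conc} discusses limitations, and the
Appendix contains the proofs.

\section{Partial classification with convex losses}\label{s:trim}

We observe i.i.d.\ variables $Z_1,\dots,Z_n$ with an arbitrary distribution $P$;
in classification $Z=(Y,X)$. A parameter $\theta\in\R^p$ has loss
$\ell(\theta,z)\in[0,\infty)$ and risk $L(\theta)=P\ell(\theta,\cdot)$, which may
be infinite. As in \cite{ABL}, $\mathcal R_\alpha(P)$ is the set of
probabilities $Q\ll P$ with $dQ/dP\le1/(1-\alpha)$.

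\begin{definition}
For $0\le\alpha<1$, the \emph{trimmed risk} of $\theta$ is
\[
L_\alpha(\theta)=(1-\alpha)\inf_{Q\in\mathcal R_\alpha(P)}Q\ell(\theta,\cdot).
\]
For $\alpha\ge1$ we set $L_\alpha=0$.
\end{definition}

Thus $L_\alpha$ is the loss incurred on the retained part of $P$. For the
$0$--$1$ loss, $L_\alpha/(1-\alpha)$ is the trimmed classification error of
\cite{ABL}. Their formula for that error extends as follows.

\begin{proposition}\label{p:dual}
For all $\alpha\ge0$,
\[
L_\alpha(\theta)=\int_0^\infty\big(P(\ell(\theta,Z)>x)-\alpha\big)_+dx
=\sup_{\lambda\ge0}\big\{P\min(\ell(\theta,\cdot),\lambda)-\alpha\lambda\big\}.
\]
For $0<\alpha<1$ the supremum is attained at
$\lambda_\alpha(\theta)=\min\{x\ge0:P(\ell(\theta,Z)>x)\le\alpha\}$.
\end{proposition}

We look for estimators with $L_\alpha(\hat\theta)\le\inf_\Theta L$ and $\alpha$
as small as possible. By Proposition~\ref{p:dual} this inequality is equivalent
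to
\begin{equation}\label{e:all}
P\min(\ell(\hat\theta,\cdot),\lambda)\le\inf_{\theta\in\Theta}L(\theta)+\alpha\lambda
\qquad\text{for all }\lambda\ge0 .
\end{equation}
So one estimator must achieve the rate $\alpha$ at every scale of truncation.
The answer depends on the following property.

\begin{definition}
Let $0<\gamma\le1$. The loss is \emph{$\gamma$-curved} if
$\theta\mapsto\ell(\theta,z)^{1/(1+\gamma)}$ is convex on $\R^p$ for every $z$.
\end{definition}

With $u=y\langle\theta,x\rangle$, the squared hinge loss $(1-u)_+^2$ and the
exponential loss $e^{-u}$ are $1$-curved. So is the squared loss of regression.
Sums and maxima of $\gamma$-curved losses are $\gamma$-curved, which covers the
usual multiclass versions of these examples. The hinge and logistic losses are
not $\gamma$-curved for any $\gamma$.

A \emph{model} is a nonempty compact convex subset of $\R^p$, and its dimension
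is that of its affine hull. Compactness serves only to make minima attained. For
the squared hinge and squared losses we may instead take linear subspaces as
models, since every minimization below then reduces to convex quadratic
programs that are bounded from below. We assume throughout that the events
considered are measurable.

\section{Optimal trimming levels and their selection}\label{s:main}
\subsection{Main results}

We begin with a single model.

\begin{theorem}\label{t:one}
For each $\gamma\in(0,1]$ there is a constant $C$ with the following property.
Let the loss be $\gamma$-curved, let $\Theta$ be a model of dimension $d\ge1$,
and let $\delta\in(0,1)$. There is a randomized estimator $\hat\theta\in\Theta$
such that, for every $P$, with probability at least $1-\delta$,
\begin{equation}\label{e:goal}
L_\alpha(\hat\theta)\le\inf_{\theta\in\Theta}L(\theta)
\end{equation}
holds with $\alpha=C(d+\ln(1/\delta))/n$. The estimator is computed by sorting
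and by solving, on average, at most $C\delta^{-C}$ convex programs in at most
$d+1$ variables.
\end{theorem}

Two special cases relate this to earlier work. First, let $\ell(\theta,z)$ be the
squared distance from $\theta$ to a closed convex set $\mathcal C_z$, and suppose
these sets have a common point in $\Theta$. Then \eqref{e:goal} reads
$P(\hat\theta\notin\mathcal C_Z)\le\alpha$, which is the order of the scenario
bound of \cite{CG}. Second, take the squared loss with $|Y|\le B$, and put
$\lambda=4B^2$ in \eqref{e:all}. The fitted linear function, clipped to $[-B,B]$,
has excess risk at most $4B^2\alpha$. Clipped least squares can have excess risk
of order $B^2$ with constant probability \cite{MVZ}. Hence empirical risk
minimization may violate \eqref{e:goal} even at a constant level $\alpha$.

The order of $\alpha$ is optimal. Let $\ell=\phi(y\langle\theta,x\rangle)$, with
$\phi$ nonincreasing and $\phi(0)>0=\phi(+\infty)$. Let $X$ take values in the
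canonical basis of $\R^d$, and let $Y$ be a function of $X$. On a large enough
cube $\inf L\le\alpha\phi(0)$, while
$L_\alpha(\theta)\ge\phi(0)(R(g_\theta)-\alpha)$. So \eqref{e:goal} forces
$R(g_{\hat\theta})\le2\alpha$. By \cite{EHKV}, achieving this for all such $P$
requires $n$ to be at least of order $(d+\ln(1/\delta))/\alpha$, when $d\ge2$,
$\alpha\le1/16$ and $\delta\le1/100$.

For linear classifiers, the assumption on the loss cannot be weakened either.

\begin{theorem}\label{t:iff}
Let $\phi:\R\to[0,\infty)$ be convex and
$\ell(\theta,(y,x))=\phi(y\langle\theta,x\rangle)$. The following are equivalent.
\begin{itemize}
\item[(i)] $\phi^{1/(1+\gamma)}$ is convex for some $\gamma\in(0,1]$.
\item[(ii)] There is $C$ such that, for all $n,p$ and every model
$\Theta\subset\R^p$ of dimension $d\ge1$, some estimator in $\Theta$ satisfies
\eqref{e:goal} at level $\alpha=Cd/n$ with probability at least $9/10$ under
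every $P$.
\end{itemize}
Moreover, for the hinge loss and for the logistic loss, and for all $n\ge d\ge1$,
there is a model of dimension $d$ in which every estimator, under some $P$,
violates \eqref{e:goal} at level $\alpha=\frac1{100}\sqrt{d/n}$ with probability
at least $1/7$.
\end{theorem}

When $P$ is contaminated, $\inf L$ may be a poor benchmark. The competitor
should then be trimmed too, at a level that we do not know. Consider a countable
family of models $\Theta_m$ with dimensions $d_m$ and weights $x_m\ge0$ such that
$\sum_me^{-x_m}\le1$. Let $\pen:\mathbb N\to[0,\infty]$ be any function; it
expresses the price that the user attaches to trimming. We fix the constants
\begin{equation}\label{e:const}
c=\frac{\gamma}{192},\qquad q=10^{-7}c,\qquad C_0=32\lceil16/c\rceil,\qquad
C_1=\lceil q^{-3}\rceil,
\end{equation}
and the levels $\alpha_k=24C_1k/n$. A pair $(m,k)$, with $k$ an integer, is
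\emph{admissible} if
\[
k\ge\max\{1,d_m,x_m,\ln(1/\delta)\},\qquad\alpha_k<1,\qquad\pen(k)<\infty .
\]

\begin{theorem}\label{t:oracle}
Let the loss be $\gamma$-curved and suppose that an admissible pair exists. The
procedure of Section~\ref{s:proc} returns an integer $\hat k$ and a parameter
$\hat\theta$ in the convex hull of two of the models such that, for every $P$,
with probability at least $1-\delta$,
\[
L_{\alpha_{\hat k}}(\hat\theta)+\pen(\hat k)\le
\inf_{(m,k)\ \mathrm{admissible}}\ \inf_{\theta\in\Theta_m}
\big\{L_{k/n}(\theta)+16\pen(k)\big\}.
\]
\end{theorem}

This is a counterpart for convex losses of the model selection theorem of
\cite{ABL}. The complexity of a model is paid for through the trimming level
alone, at the rate $(d_m+x_m)/n$. For nested models, $\hat\theta$ belongs to one
of them. With a single model of dimension $d\ge1$, and a penalty that is zero at
one value of $k$ and infinite elsewhere, we obtain for any given $\beta\ge0$
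\[
L_\alpha(\hat\theta)\le\inf_{\theta\in\Theta}L_\beta(\theta),\qquad
\alpha=C\Big(\beta+\frac{d+\ln(1/\delta)}n\Big).
\]

\subsection{The procedure}\label{s:proc}

Write
\[
\ell_i(\theta)=\ell(\theta,Z_i),\qquad r_i=\ell_i^{1/2},\qquad
f_i=\ell_i^{1/(1+\gamma)},\qquad\Lambda_I=\sum_{i\in I}\ell_i .
\]
Ties in convex programs are broken by least Euclidean norm, and other ties by a
fixed rule.

\medskip\noindent\textbf{Refitting.} The input is an integer $k\ge1$ with
$\alpha_k<1$, a model $\Theta$ of dimension at most $3k$, a point
$\tilde\theta\in\Theta$, and a set $J$ of at most $K=C_1k$ indices.
\begin{enumerate}
\item Discard $J$, and then the $2K$ remaining indices with the largest
$\ell_i(\tilde\theta)$. Let $G$ be the set of indices that are left. Put
\[
S(\theta)=\max_{i\in G}r_i(\theta),\qquad
\Theta(s)=\{\theta\in\Theta:S(\theta)\le s\}.
\]
Let $\theta_\circ$ minimize $\Lambda_G+KS^2$ on $\Theta$, and set
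$\sigma_\circ=S(\theta_\circ)$.
\item Draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$ and put
$T=\{i\in G:U_i<q\}$. Let $\theta'$ minimize $q^{-1}\Lambda_T+KS^2$ on $\Theta$.
Let $\sigma$ be the smallest number in $\{0\}\cup\{2^l:l\in\mathbb Z\}$ that is at
least $2S(\theta')$.
\item Let $\hat\theta=\hat\theta_\sigma$, where $\hat\theta_s$ minimizes
\begin{equation}\label{e:dither}
\sum_{i\in T}(f_i(\theta)-y_i)_+\quad\text{on }\Theta(s),\qquad
y_i=s^{2/(1+\gamma)}(U_i/q)^{1/\gamma}.
\end{equation}
\item Let $\theta_s$ minimize $\Lambda_G$ on $\Theta(s)$, and define the
nonnegative numbers
\[
\Gamma_1(s)=\Lambda_G(\hat\theta_s)-\Lambda_G(\theta_s),\qquad
\Gamma_2(s)=q^{-1}\Big(\Lambda_T(\theta_s)-\min_{\Theta(s)}\Lambda_T\Big).
\]
Accept and return $\hat\theta$ if $\sigma_\circ\le\sigma\le8\sigma_\circ$ and
$\Gamma_1(\sigma)+\Gamma_2(\sigma)\le qK\sigma^2$. Otherwise go back to step~2.
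\end{enumerate}
The $i$th term of \eqref{e:dither} has expectation proportional to
$\ell_i(\theta)$. Only a small random part of the sample enters the objective.
The other retained observations act as constraints, and by Helly's theorem few of
them matter. They can therefore play the role of a validation sample.

\medskip\noindent\textbf{Selection.} A \emph{candidate} consists of an admissible
pair $(m,k)$, a point $\theta\in\Theta_m$ and a set $J$ of $C_0k$ indices. We
represent it by the vector $w\in\R^{n+1}$ with
\[
w_0=\sqrt{8n\pen(k)},\qquad w_i=r_i(\theta)\one\{i\notin J\},\quad1\le i\le n .
\]
Let the candidate $(m_1,k_1,\theta^1,J_1)$, with vector $w^1$, minimize $\|w\|^2$.
Let $(m_2,k_2,\theta^2,J_2)$, with vector $w^2$, minimize
$\|w\|^2-\frac\gamma4\|w-w^1\|^2$. The estimator of Theorem~\ref{t:oracle} is
obtained by refitting with
\[
\hat k=\max(k_1,k_2),\quad\Theta=\conv(\Theta_{m_1}\cup\Theta_{m_2}),\quad
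\tilde\theta=\tfrac12(\theta^1+\theta^2),\quad J=J_1\cup J_2 .
\]
When the models are single points, the search over $J$ reduces to sorting. The
estimator of Theorem~\ref{t:one} uses this: it refits empirical risk minimizers on
random subsamples and then selects among the results.

Several ingredients have a history. The selection step is a variant of the star
and midpoint procedures \cite{Aud,Men}, and we analyse it with the offset terms of
\cite{LRS}. The use of a few determining constraints together with a random subset
comes from \cite{CS,CG,BHMZ}. Random thresholds are known as dithering in
quantization; see \cite{DM}. That a piecewise linear fit interpolates at most $d$
generic points is classical in quantile regression \cite{KB}, and is used for
calibration in \cite{GCC}.

\subsection{Example}

Take the squared hinge loss on $\R^p$ and suppose that
$P=(1-\varepsilon)P_0+\varepsilon P_1$, where $P_0$, $P_1$ and
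$\varepsilon\le1/2$ are unknown. For each nonempty $m\subset\{1,\dots,p\}$, let
$\Theta_m$ be the space of vectors supported on $m$, and let
$x_m=2|m|\ln(ep/|m|)$. Then $\sum_me^{-x_m}\le\sum_{s\ge1}e^{-s}<1$. Choose
$\pen(k)=4\alpha_k$, and return $0$ if no pair is admissible.

Fix $m$ and let $k=\lceil\max(n\varepsilon,x_m,\ln(1/\delta))\rceil$. Since
$P_0\in\mathcal R_\varepsilon(P)$, we have
$L_{k/n}(\theta)\le(1-\varepsilon)P_0\ell(\theta,\cdot)$. On the event of
Theorem~\ref{t:oracle}, Proposition~\ref{p:dual} gives
\[
(1-\varepsilon)P_0\min(\ell(\hat\theta,\cdot),4)
\le(1-\varepsilon)\inf_{\theta\in\Theta_m}P_0\ell(\theta,\cdot)+64\alpha_k .
\]
If $\alpha_k\ge1$ this holds trivially. Let $\hat h$ be
$\langle\hat\theta,\cdot\rangle$ clipped to $[-1,1]$, and let $h_0(X)$ be the
conditional mean of $Y$ under $P_0$. Denote the approximation error of model $m$ by
$A_m=\inf_{\Theta_m}P_0\ell(\theta,\cdot)-P_0(Y-h_0)^2$. As
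$(Y-\hat h)^2\le\min(\ell(\hat\theta,\cdot),4)$, with probability at least
$1-\delta$,
\begin{equation}\label{e:ex}
P_0(\hat h-h_0)^2\le\min_m\Big\{A_m+C\Big(\varepsilon+
\frac{|m|\ln(ep/|m|)+\ln(1/\delta)}n\Big)\Big\},
\end{equation}
with $C$ universal. Under $P_0$, the error of $g_{\hat\theta}$ exceeds the Bayes
error by at most $P_0(|h_0|\one\{\hat hh_0\le0\})$. As in \cite{Zha}, this is at
most the square root of the right side of \eqref{e:ex}. If $|h_0|\ge a>0$, it is at
most that right side divided by $a$. The rule thus adapts to sparsity and to
contamination, with no condition on the covariates.

\section{Conclusions and perspectives}\label{s:conc}

For curved losses, trimming a proportion of order $(d+\ln(1/\delta))/n$ replaces
all moment and design assumptions. For linear classifiers, no other convex loss
has this property.

The results have limitations. As in \cite{ABL}, the trimmed part of $P$ may depend
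on the label, so it cannot be recognized at prediction time; conclusions about
untrimmed errors go through \eqref{e:all}. The constants in \eqref{e:const} are
chosen for easy verification and are far too large for practice. The number of
programs in Theorem~\ref{t:one} is polynomial in $1/\delta$ rather than in
$\ln(1/\delta)$, and we assume that they are solved exactly. For general models the
selection step of Theorem~\ref{t:oracle} remains combinatorial. Finally, we have
not determined the best dependence of the level on $\gamma$. The proof of
Theorem~\ref{t:iff} shows that it grows at least like $1/\gamma$.

\section{Appendix}
\subsection{Technical lemmas}

For vectors $x,x'$ with nonnegative entries, a set $I$ of indices and
$0<\eta\le1$, put
\[
D^I_\eta(x,x')=\sum_{i\in I}\big\{x_i^2-x_i'^2+\eta(x_i-x_i')^2\big\}.
\]
We omit $I$ when it contains all indices. This quantity increases with $\eta$, and
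$D^I_1(x,x')\le0$ if $x\le x'$ coordinatewise. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:chain}
D^I_{\eta/N}(x^N,x^0)\le\sum_{l=1}^ND^I_\eta(x^l,x^{l-1}).
\end{equation}
For numbers $x,x'\ge0$ let $\mu(x,x')=((x^\nu+x'^\nu)/2)^{1/\nu}$, where
$\nu=2/(1+\gamma)\in[1,2)$. This mean is increasing in both arguments, lies between
them, and is at least $\max(x,x')/2$. We apply it to vectors coordinatewise. Since
$r_i^\nu=f_i$ is convex,
\begin{equation}\label{e:mid}
r_i\big(\tfrac12(\theta+\theta')\big)\le\mu(r_i(\theta),r_i(\theta')).
\end{equation}

\begin{lemma}\label{l:mean}
(a) For $x,x'\ge0$,
\[
\frac\gamma4(x-x')^2\le\frac{x^2+x'^2}2-\mu(x,x')^2\le\frac\gamma2(x-x')^2 .
\]
(b) Let $\|r(\theta)\|^2=\sum_ir_i(\theta)^2$ be any finite sum of $\gamma$-curved
functions, minimized at $\bar\theta$ on a convex set. If $x\ge r(\theta)$ for some
$\theta$ in that set, then $D_{\gamma/2}(r(\bar\theta),x)\le0$.
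\end{lemma}

\begin{proof}
(a) Write $x=u+v$ and $x'=u-v$. Since $1/\nu=\gamma+(1-\gamma)/2$, H\"older's
inequality and the inequality of arithmetic and geometric means give
$\mu^2\le(u^2)^\gamma(u^2+v^2)^{1-\gamma}\le u^2+(1-\gamma)v^2$. This is the first
bound. The two-point inequality \cite{Bec} states that
$\mu^2\ge u^2+(\nu-1)v^2$ for $1\le\nu\le2$. As $2-\nu\le2\gamma$, this gives the
second.

(b) By optimality and \eqref{e:mid},
$\|r(\bar\theta)\|^2\le\|\mu(r(\bar\theta),x)\|^2$. Apply the first bound of (a).
\end{proof}

The function $KS^2$ is $\gamma$-curved, so (b) applies to $\Lambda_G+KS^2$.

For a convex objective $F$, call $\theta$ \emph{better} than $\bar\theta$ if
$(F(\theta),\|\theta\|)$ strictly precedes $(F(\bar\theta),\|\bar\theta\|)$ in
lexicographic order. The points better than $\bar\theta$ form a convex set, which
contains the open segment from $\bar\theta$ to any of its elements. In particular,
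a solution that is locally best is globally best.

\begin{lemma}\label{l:helly}
Consider a convex program on a convex set of dimension $d$, with convex
constraints indexed by a finite set $G$, that has a solution. There is
$B\subset G$ with $|B|\le d$ such that the solution is unchanged when only the
constraints in $A$ are kept, for any $B\subset A\subset G$.
\end{lemma}

\begin{proof}
The set of points better than the solution and the constraint sets have empty
intersection. By Helly's theorem, at most $d+1$ of these sets already have empty
intersection. The first set is among them, since the others contain the solution.
\end{proof}

The next two lemmas concern one trial of the refitting procedure. The sample and
the input are fixed, only the $U_i$ are random, and $d\le3k$ is the dimension of
$\Theta$.

\begin{lemma}\label{l:dither}
If $s>0$ and $\Theta(s)\ne\emptyset$, then
$\E(\Gamma_1(s)+\Gamma_2(s))\le 2ds^2/(\gamma q)$.
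\end{lemma}

\begin{proof}
By rescaling the loss we may take $s=1$, so that $0\le f_i\le1$ on $\Theta(1)$ for
$i\in G$. The $y_i$ are independent, have densities, and satisfy
$\PP(y_i\le t)=qt^\gamma$ for $t\in[0,1]$. For $i\in G\setminus T$ we have
$y_i\ge1$, so the sum in \eqref{e:dither} may be extended to $G$.

Fix $i\in G$ and let $F$ be the sum of the other terms. Let $\theta^+$ and
$\theta^-$ minimize $F$ and $F+f_i$ respectively on $\Theta(1)$, and put
$u_i^\pm=f_i(\theta^\pm)$. These do not depend on $y_i$. The full objective is
$\max(F,F+f_i-y_i)$. Hence $\hat\theta_1=\theta^+$ if $y_i\ge u_i^+$, and
$\hat\theta_1=\theta^-$ if $y_i\le u_i^-$. It follows that $u_i^-\le u_i^+$, since
otherwise some $y_i$ would give $\theta^+=\theta^-$.

Conversely, if $f_i(\hat\theta_1)<y_i$, then $\hat\theta_1$ is locally best for $F$
and so equals $\theta^+$. Likewise $f_i(\hat\theta_1)>y_i$ implies
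$\hat\theta_1=\theta^-$. Neither is possible when $u_i^-<y_i<u_i^+$. Therefore
\begin{equation}\label{e:med}
f_i(\hat\theta_1)=\operatorname{median}(u_i^-,y_i,u_i^+).
\end{equation}

For any $d+1$ indices, the map $\theta\mapsto(f_i(\theta))_i$ is locally Lipschitz,
so it sends $\Theta$ to a Lebesgue null subset of $\R^{d+1}$. Thus, almost surely,
$f_i(\hat\theta_1)=y_i$ for at most $d$ indices. With \eqref{e:med} this gives
$q\sum_{i\in G}\E[(u_i^+)^\gamma-(u_i^-)^\gamma]\le d$. On $(0,1]$ the derivative of
$t^{1+\gamma}$ is at most $2/\gamma$ times that of $t^\gamma$. Hence
\begin{equation}\label{e:stab}
\E\Lambda_G(\hat\theta_1)\le\sum_{i\in G}\E(u_i^+)^{1+\gamma}
\le\sum_{i\in G}\E(u_i^-)^{1+\gamma}+\frac{2d}{\gamma q}.
\end{equation}

By \eqref{e:med}, $(f_i(\hat\theta_1)-y_i)_+=(u_i^--y_i)_+$. So the expected minimum
of \eqref{e:dither} equals $\frac q{1+\gamma}\sum_{i\in G}\E(u_i^-)^{1+\gamma}$. Given
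$T$, the objective at any fixed $\theta\in\Theta(1)$ has mean
$\Lambda_T(\theta)/(1+\gamma)$. Consequently
\[
\sum_{i\in G}\E(u_i^-)^{1+\gamma}\le q^{-1}\E\min_{\Theta(1)}\Lambda_T
=\Lambda_G(\theta_1)-\E\Gamma_2(1).
\]
Substituting this in \eqref{e:stab} proves the lemma.
\end{proof}

\begin{lemma}\label{l:accept}
A trial is accepted with probability at least $1/2$.
\end{lemma}

\begin{proof}
If $\sigma_\circ=0$, the minimum in step 2 is zero. Then $\sigma=0$ and
$\Gamma_1(0)=\Gamma_2(0)=0$, so the trial is accepted.

Let $\sigma_\circ>0$ and suppose that
$S(\theta')\notin[\sigma_\circ/2,2\sigma_\circ]$. The segment from $\theta_\circ$ to
$\theta'$ contains a point at which $S=s\in\{\sigma_\circ/2,2\sigma_\circ\}$. By
convexity, the objective of step 2 is no larger there than at $\theta_\circ$. For
this $s$ we thus have $\Theta(s)\ne\emptyset$ and
\[
\xi_s:=q^{-1}\big(\Lambda_T(\theta_s)-\Lambda_T(\theta_\circ)\big)
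+K(s^2-\sigma_\circ^2)\le\Gamma_2(s).
\]
We bound the probability of this inequality for each of the two values of $s$. Put
$e_s=\sum_{i\in G}(r_i(\theta_s)-r_i(\theta_\circ))^2$. Lemma~\ref{l:mean}(b) and the
bound $r_i(\theta_s)+r_i(\theta_\circ)\le3\sigma_\circ$ give
\[
\E\xi_s\ge\frac\gamma2\Big(e_s+\frac{K\sigma_\circ^2}4\Big),\qquad
\operatorname{Var}\xi_s\le\frac{9\sigma_\circ^2e_s}q .
\]
By the inequalities of Chebyshev and Markov, and Lemma~\ref{l:dither},
\[
\PP\big(\xi_s\le\tfrac12\E\xi_s\big)+\PP\big(\Gamma_2(s)\ge\tfrac12\E\xi_s\big)
\le\frac{144+128d}{\gamma^2qK}\le\frac18 .
\]
So $\sigma\in[\sigma_\circ,8\sigma_\circ]$ with probability at least $3/4$. This
interval contains at most four powers of two. For each of them, the second condition
of step 4 fails with probability at most $2d/(\gamma q^2K)\le1/16$.
\end{proof}

We shall use the Chernoff bounds for a binomial variable $\xi$:
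$\PP(\xi\ge2u)\le e^{-u/3}$ if $\E\xi\le u$, and $\PP(\xi\le u/2)\le e^{-u/8}$ if
$\E\xi\ge u$. We also need the following two lemmas on deviations.

\begin{lemma}\label{l:conc}
Let $\tau\ge0$, $\kappa>0$ and $0<\eta\le1$. Each of the following inequalities holds
with probability at least $1-e^{-\kappa}$.

(a) Let $x,x'\in[0,\tau]^I$ be fixed, and let $I'$ retain each element of $I$
independently with probability $1-q$. Then
\[
D^{I'}_{\eta/4}(x,x')\le(1-q)D^I_\eta(x,x')+8\tau^2\kappa/\eta .
\]

(b) Let $x,x'$ be fixed functions with values in $[0,\tau]$, identified with their
values at i.i.d.\ points $(Z_i)_{i\in I}$ of law $P$. Then
\[
|I|\,P(x^2-x'^2)\le D^I_\eta(x,x')+4\tau^2\kappa/\eta .
\]
\end{lemma}

\begin{proof}
The case $\tau=0$ is trivial, so take $\tau=1$. The numbers $\psi_i=x_i^2-x_i'^2$
satisfy $|\psi_i|\le1$ and $\psi_i^2\le4(x_i-x_i')^2$. Let $0<t\le1/2$.

(a) Markov's inequality and $e^u\le1+u+u^2$ for $u\le1$ give, with the stated
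probability, $\sum_{I'}\psi_i\le(1-q)\sum_I(\psi_i+t\psi_i^2)+\kappa/t$. Take
$t=\eta/8$ and use $\eta/4\le(1-q)\eta/2$.

(b) Since $e^{-u-u^2}\le1-u$ for $u\le1/2$, we have
$\E e^{-t\psi_i-t^2\psi_i^2}\le e^{-t\E\psi_i}$. So, with the stated probability,
$\sum_I\E\psi_i\le\sum_I(\psi_i+t\psi_i^2)+\kappa/t$. Take $t=\eta/4$.
\end{proof}

The next lemma is a variant of Daniels' inequality \cite{Dan}.

\begin{lemma}\label{l:tail}
Let $b$ be a fixed function, $N(x)=\#\{i\le n:b(Z_i)^2>x\}$, $l\ge0$ an integer and
$0<\eta<1$. With probability at least $1-e^{-\eta l}$,
\[
(1-\eta)(N(x)-l)\le nP(b^2>x)\qquad\text{for all }x\ge0 .
\]
\end{lemma}

\begin{proof}
By the quantile transformation we may replace $P(b^2>x)$ by $t\in(0,1]$, and $N(x)$
by the number $N_t$ of points of a uniform sample in $[0,t]$. As $t$ decreases,
$t^{-l-1}\binom{N_t}{l+1}$ is a nonnegative martingale with mean at most
$n^{l+1}/(l+1)!$. If $(1-\eta)(N_t-l)>nt$, it exceeds this bound by the factor
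$(1-\eta)^{-l-1}$. The maximal inequality concludes the proof.
\end{proof}

We can now transfer a comparison on the sample to one under $P$. For a function
$b\ge0$ with $Pb^2<\infty$, write $b_i=b(Z_i)$ and
\[
\Delta(b)=\sup_{\lambda\ge0}\Big\{\Big(1-\frac c4\Big)\sum_{i=1}^n(b_i^2-\lambda)_+
-nP(b^2-\lambda)_+\Big\}.
\]

\begin{proposition}\label{p:transfer}
Fix such a function $b$ and an integer $k_0\ge1$. Let the input
$(k,\Theta,\tilde\theta,J)$ of the refitting procedure be a function of the sample.
Assume that $k\ge k_0$, and that for each value of $k$ the model belongs to a
nonrandom family of at most $e^{2k}$ models. Put
$v_i=r_i(\tilde\theta)\one\{i\notin J\}$ and $D=D_{4c}(v,b)$. Then, with probability
at least $1-e^{-k_0}/2$, the output satisfies
\begin{equation}\label{e:transfer}
nL_{\alpha_k}(\hat\theta)\le nPb^2+\max(2D,D/2)+\Delta(b).
\end{equation}
\end{proposition}

\begin{proof}
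Fix a possible value of $(k,\Theta)$. Write $\alpha=\alpha_k$, so that
$n\alpha=24K<n$, and put $\kappa=14qK$. Consider a single trial. Let $\mathcal E$ be
the event that the input has this value of $(k,\Theta)$, the trial is accepted, and
\eqref{e:transfer} fails. We shall prove that
\begin{equation}\label{e:target}
\PP(\mathcal E)\le8e^{-qK}.
\end{equation}
Given the sample, the output has the law of one trial conditioned on acceptance. By
Lemma~\ref{l:accept}, the total probability of failure is then at most
$\sum_{k\ge k_0}16e^{2k-qC_1k}\le e^{-k_0}/2$.

\smallskip\noindent\emph{Step 1: a run that uses few observations.}
The program of step 2 amounts to minimizing $q^{-1}\Lambda_T(\theta)+Ku^{1+\gamma}$
on $\Theta\times[0,\infty)$ under the constraints $f_i(\theta)\le u$, $i\in G$. By
strict convexity all its minimizers have the same $u$, and
$u^{1+\gamma}=S(\theta')^2$. Apply Lemma~\ref{l:helly} to this program and to
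\eqref{e:dither} with $s=\sigma$. The union of the two resulting sets is a set
$B\subset G$ with $|B|\le2d+1\le7k$.

Introduce further independent uniform variables $V_1,\dots,V_n$ and put
\[
I=\{i\le n:U_i\ge q\},\qquad H=\{i\in I:V_i\ge q\},\qquad
A=\{1,\dots,n\}\setminus H .
\]
Let $(\sigma^A,\hat\theta^A)$ be the result of steps 2 and 3 of the procedure, for the
fixed $(k,\Theta)$ and the same $U_i$, with $A$ in place of $G$. (A maximum over the
empty set is zero.) This pair depends only on $U$, $V$ and $(Z_i)_{i\in A}$. On the
event
\[
\mathcal M=\{V_i<q\text{ for all }i\in B\}\cap
\{U_i\ge q,\ V_i\ge q\text{ for all }i\notin G\}
\]
we have $B\subset A\subset G$, and both runs use the same set $T$. Hence
$(\sigma^A,\hat\theta^A)=(\sigma,\hat\theta)$ on $\mathcal M$.

The event $\mathcal E$ and the set $B$ are determined by the sample and
$(U_i)_{i\in G}$. At most $3K$ indices lie outside $G$. Therefore
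\begin{equation}\label{e:tilt}
\PP(\mathcal E\cap\mathcal M)\ge q^{7k}(1-q)^{6K}\PP(\mathcal E)
\ge e^{-13qK}\PP(\mathcal E).
\end{equation}

\smallskip\noindent\emph{Step 2: eight exceptional events.}
Define the vectors $a^s=r(\theta_s)\one_G$ and $a=r(\hat\theta)\one_G$. Put
$t=\min(\lambda_\alpha(\hat\theta^A)^{1/2},\sigma^A)$, and define the functions
$\bar a=\min(\ell(\hat\theta^A,\cdot)^{1/2},t)$ and $\bar b=\min(b,2\sigma^A)$. Each of
the following events has probability at most $e^{-\kappa}$. Those in (i) and (ii) are
considered only for samples that give the fixed $(k,\Theta)$.
\begin{itemize}
\item[(i)] Lemma~\ref{l:conc}(a) fails for the pair $(a^s,\min(b,2s))$ and the passage
from $\{1,\dots,n\}$ to $I$, with $\eta=c$ and $\tau=2s$. There is one such event for
each of the at most four values $s$ that an accepted $\sigma$ can take. Here we
condition on the sample.
\item[(ii)] Lemma~\ref{l:conc}(a) fails for the pair $(a,\min(b,2\sigma))$ and the
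passage from $I$ to $H$, with $\eta=c/8$ and $\tau=2\sigma$. Here we condition on the
sample and $U$.
\item[(iii)] Lemma~\ref{l:conc}(b) fails for $(\bar a,\bar b)$ on $H$, with
$\eta=c/64$ and $\tau=2\sigma^A$. Here we condition on $U$, $V$ and $(Z_i)_{i\in A}$,
which leaves $(Z_i)_{i\in H}$ i.i.d.
\item[(iv)] $|A|>4qn$. This has probability at most $e^{-2qn/3}\le e^{-16qK}$.
\item[(v)] $|H|\ge n/2$ and $P(\ell(\hat\theta^A,Z)^{1/2}>\sigma^A)>\alpha$, but
$r_i(\hat\theta^A)>\sigma^A$ for at most $3K$ indices in $H$. With the conditioning of
(iii), the number of these indices is binomial with mean at least $12K$.
\end{itemize}
It remains to show that, on $\mathcal M$ and outside these events, an accepted trial
satisfies \eqref{e:transfer}. Then $\PP(\mathcal E\cap\mathcal M)\le8e^{-\kappa}$, and
\eqref{e:tilt} gives \eqref{e:target}.

We have $r_i(\hat\theta)\le\sigma$ for $i\in G$. As (iv) and (v) do not occur, it
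follows that $t^2=\lambda_\alpha(\hat\theta)$. By Proposition~\ref{p:dual},
\begin{equation}\label{e:Lt}
nL_\alpha(\hat\theta)=nP\bar a^2-24Kt^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: comparison on the whole sample.}
Let $a^\circ=r(\theta_\circ)\one_G$. Each of the $2K$ indices discarded after $J$ has
$v_i\ge S(\tilde\theta)$, which gives the first inequality below. The other two follow
from Lemma~\ref{l:mean}(b), since $\theta_\circ\in\Theta(\sigma)$:
\[
D_{1/2}(v\one_G,v)\le-KS(\tilde\theta)^2,\quad
D_{\gamma/2}(a^\circ,v\one_G)\le KS(\tilde\theta)^2-K\sigma_\circ^2,\quad
D_{\gamma/2}(a^\sigma,a^\circ)\le0 .
\]
By \eqref{e:chain} and $\sigma\le8\sigma_\circ$, we get
$D_c(a^\sigma,b)\le D-K\sigma^2/64$.

Put $\tau=2\sigma$ and $W=\sum_i(b_i^2-\tau^2)_+$. If $b_i>\tau$, then, because
$a^\sigma_i\le\tau/2$,
\[
(b_i-a_i^\sigma)^2-(\tau-a_i^\sigma)^2=(b_i-\tau)(b_i+\tau-2a^\sigma_i)
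\ge\tfrac12(b_i^2-\tau^2).
\]
Consequently
\[
D_c(a^\sigma,\bar b)\le\Xi:=D+(1-c/2)W-K\sigma^2/64 .
\]

\smallskip\noindent\emph{Step 4: passage to $H$ and then to $P$.}
Since $I\cap G=G\setminus T$,
\[
\sum_{i\in I}\big(a_i^2-(a^\sigma_i)^2\big)
=\Gamma_1(\sigma)+\Lambda_T(\theta_\sigma)-\Lambda_T(\hat\theta)
\le\Gamma_1(\sigma)+q\Gamma_2(\sigma).
\]
Also $\frac\gamma2\|a-a^\sigma\|^2\le\Gamma_1(\sigma)$ by Lemma~\ref{l:mean}(b).
Acceptance therefore gives $D^I_{\gamma/2}(a,a^\sigma)\le2qK\sigma^2$.

On $G$ we have $\bar a(Z_i)\le a_i$. Outside $G$ we have $a_i=0$ and
$\bar a(Z_i)\le t$. Hence $D^H_1(\bar a,a)\le6Kt^2$.

We now use the inequalities in (i), (ii) and (iii) in turn, together with
\eqref{e:chain}:
\begin{align*}
D^I_{c/8}(a,\bar b)&\le(1-q)\Xi+8\tau^2\kappa/c+2qK\sigma^2,\\
D^H_{c/64}(\bar a,\bar b)&\le(1-q)^2\Xi+72\tau^2\kappa/c+2qK\sigma^2+6Kt^2,\\
|H|\,P(\bar a^2-\bar b^2)&\le(1-q)^2\Xi+328\tau^2\kappa/c+2qK\sigma^2+6Kt^2 .
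\end{align*}
Since $q=10^{-7}c$, we have
$328\tau^2\kappa/c+2qK\sigma^2\le0.002K\sigma^2\le(1-q)^2K\sigma^2/64$. These terms
are thus absorbed by the last term of $\Xi$.

Put $\rho=(1-q)^2n/|H|$. As $|H|\ge(1-4q)n$, we have $1/2\le\rho\le2$ and
$\rho(1-c/2)\le1-c/4$. Multiplying the last inequality by $n/|H|$ gives
\[
nP\bar a^2\le nP\bar b^2+\rho D+(1-c/4)W+12Kt^2
\le nPb^2+\rho D+\Delta(b)+12Kt^2 .
\]
Together with \eqref{e:Lt}, this proves \eqref{e:transfer}.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{p:dual}]
Write $\ell=\ell(\theta,Z)$; the case $\alpha\ge1$ is immediate. Every
$Q\in\mathcal R_\alpha(P)$ satisfies $(1-\alpha)Q(\ell\le x)\le P(\ell\le x)$, and so
$(1-\alpha)Q(\ell>x)\ge(P(\ell>x)-\alpha)_+$. Equality holds for all $x$ when $Q$ is
obtained by removing the upper tail of $\ell$ of mass $\alpha$. Integration gives the
first formula. The other claims follow from
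$P\min(\ell,\lambda)-\alpha\lambda=\int_0^\lambda(P(\ell>x)-\alpha)\,dx$, whose
integrand is nonincreasing.
\end{proof}

We prove Theorem~\ref{t:oracle} next, since it is used for Theorem~\ref{t:one}.

\begin{proof}[Proof of Theorem~\ref{t:oracle}]
At most $e^k$ models have $x_m\le k$. The selected hull has dimension at most
$2\hat k+1\le3\hat k$, and $|J|\le2C_0\hat k\le C_1\hat k$. So
Proposition~\ref{p:transfer} applies with $k_0=\lceil\ln(1/\delta)\rceil$, and its
conclusion fails with probability at most $\delta/2$.

Let $\bar w=\mu(w^1,w^2)$. For every candidate $w$, Lemma~\ref{l:mean}(a) and the
definitions of $w^1$ and $w^2$ give
\begin{align*}
\|\bar w\|^2&\le\frac12\|w^1\|^2+\frac12\Big(\|w^2\|^2-\frac\gamma4\|w^2-w^1\|^2\Big)
-\frac\gamma8\|w^2-w^1\|^2\\
&\le\|w\|^2-\frac\gamma8\|w-w^1\|^2-\frac\gamma8\|w^2-w^1\|^2
\le\|w\|^2-\frac\gamma{16}\|\bar w-w\|^2 .
\end{align*}
The last step uses $\|\bar w-w^1\|\le\|w^2-w^1\|$. Moreover
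$\bar w_0^2\ge2n\pen(\hat k)$. If $w$ has the pair $(m,k)$, then on the coordinates
$1,\dots,n$,
\begin{equation}\label{e:star}
D_{\gamma/16}(\bar w,w)\le8n\pen(k)-2n\pen(\hat k).
\end{equation}
By \eqref{e:mid}, the vector $v$ of Proposition~\ref{p:transfer} satisfies
$v\le\bar w$, so $D_1(v,\bar w)\le0$.

Fix an admissible pair $(m,k)$ and $\theta^*\in\Theta_m$. Put
\[
j=C_0k,\qquad s^2=\lambda_{j/(2n)}(\theta^*),\qquad
b=\min(\ell(\theta^*,\cdot)^{1/2},s).
\]
Then $P(\ell(\theta^*,Z)>s^2)\le j/(2n)\le P(\ell(\theta^*,Z)\ge s^2)$. Except with
probability $2e^{-j/16}\le2e^{-4k}$, at most $j$ indices have $r_i(\theta^*)>s$ and at
least $j/4$ have $r_i(\theta^*)\ge s$. Let $w$ be the candidate with parameter
$\theta^*$ that discards the $j$ largest $r_i(\theta^*)$. It coincides with $b$ on the
other indices, and so $D_{1/2}(w,b)\le-js^2/8$. Since $4c=\gamma/48$, \eqref{e:chain}
and \eqref{e:star} yield
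\[
D=D_{4c}(v,b)\le8n\pen(k)-2n\pen(\hat k)-js^2/8 .
\]
Hence $\max(2D,D/2)\le16n\pen(k)-n\pen(\hat k)-js^2/16$.

Apply Lemma~\ref{l:tail} with $\eta=c/4$ and $l=j/32$, and integrate over
$x\in[\lambda,s^2]$. This gives $\Delta(b)\le js^2/32$, except with probability
$e^{-4k}$. By Proposition~\ref{p:dual}, $nPb^2\le nL_{k/n}(\theta^*)+ks^2$, and
$k\le j/32$. When these bounds are inserted in \eqref{e:transfer}, the multiples of
$s^2$ have a nonpositive sum. We obtain
\[
L_{\alpha_{\hat k}}(\hat\theta)+\pen(\hat k)\le L_{k/n}(\theta^*)+16\pen(k),
\]
except with probability $\delta/2+3e^{-4k}\le\delta$. The left side does not depend on
$(m,k,\theta^*)$. Letting the right side decrease to its infimum completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:one}]
Put $h=\lfloor n/4\rfloor$, $n'=n-2h$, $\eta=c/12$, and
\[
l=\Big\lceil\frac1\eta\ln\frac4\delta\Big\rceil,\quad
M=\Big\lceil\frac{3^l}\eta\ln\frac4\delta\Big\rceil,\quad
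k=d+\Big\lceil\ln\frac{4M}\delta\Big\rceil,\quad
\beta=\frac{24C_1k}h,\quad k'=\lceil\beta n'\rceil .
\]
There is nothing to prove if $\alpha\ge1$. Otherwise, for $C$ large enough in terms of
$\gamma$, we have $l\le2\eta h$, $\beta<1$ and $24C_1k'/n'\le\alpha$. This is because
$l$, $k$ and $k'$ are at most a constant multiple of $d+\ln(1/\delta)$.

Draw $M$ independent uniform subsets of size $h$ from the first $2h$ observations. On
each subsample, minimize the empirical risk over $\Theta$, and refit from this
minimizer with the integer $k$ and $J=\emptyset$. Call the results
$\theta^{(1)},\dots,\theta^{(M)}$. Then apply the procedure of Theorem~\ref{t:oracle} to
the last $n'$ observations, with models $\{\theta^{(m)}\}$, weights $\ln M$, confidence
parameter $\delta/4$, and a penalty that is zero at $k'$ and infinite elsewhere. Its
output $\hat\theta$ lies in $\Theta$. The bound on the number of programs follows from
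Lemma~\ref{l:accept}. Except with probability $\delta/4$,
\begin{equation}\label{e:last}
L_\alpha(\hat\theta)\le\min_mL_\beta(\theta^{(m)}).
\end{equation}

Fix $\theta^*\in\Theta$ with finite risk; if there is none, the theorem is trivial. Let
$b=\ell(\theta^*,\cdot)^{1/2}$. Each subsample is an i.i.d.\ sample of size $h$, and on
it $D\le0$ by Lemma~\ref{l:mean}(b). Let $\Delta_m$ be the value of $\Delta(b)$ on the
$m$th subsample. By Proposition~\ref{p:transfer}, except with probability
$Me^{-k}\le\delta/4$,
\begin{equation}\label{e:each}
L_\beta(\theta^{(m)})\le L(\theta^*)+\Delta_m/h\qquad\text{for all }m .
\end{equation}

We show that some $\Delta_m$ is at most zero. Except with probability $\delta/4$, the
conclusion of Lemma~\ref{l:tail} holds for the first $2h$ observations. Condition on
such observations and sort them by decreasing $b_i$. A uniform subset of size $h$
misses the first $l$ of them with probability $\prod_{i<l}\frac{h-i}{2h-i}\ge3^{-l}$.
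Given this, the inclusion indicators of the others are exchangeable. Their successive
averages form a reverse martingale with mean $h/(2h-l)\le\frac1{2(1-\eta)}$. By the
maximal inequality, with probability at least $\eta$ none of these averages exceeds
$\frac1{2(1-\eta)^2}$. In that case, for every $x$, the number of points of the subset
with $b_i^2>x$ is at most
\[
\frac{(N(x)-l)_+}{2(1-\eta)^2}\le\frac{hP(b^2>x)}{(1-\eta)^3}
\le\frac{hP(b^2>x)}{1-c/4}.
\]
Integration gives $\Delta_m\le0$. The probability that this happens for no $m$ is at
most $\exp(-M\eta3^{-l})\le\delta/4$.

With \eqref{e:last} and \eqref{e:each}, we conclude that
$L_\alpha(\hat\theta)\le L(\theta^*)$ with probability at least $1-\delta$. Finally let
$L(\theta^*)$ decrease to $\inf_\Theta L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iff}]
Theorem~\ref{t:one} shows that (i) implies (ii). For the other claims we use Assouad's
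method. Take real numbers $u,h$ with $\phi(u+h)<\phi(u-h)$, and put
\[
M=\phi(u-h),\qquad a=\frac{\phi(u-h)-\phi(u+h)}2,\qquad\zeta=M-a-\phi(u)\ge0 .
\]
The function $x\mapsto M-a-ax-\phi(u+hx)$ is concave, vanishes at $\pm1$ and equals
$\zeta$ at $0$. On $[-1,1]$ it therefore lies between $0$ and $2\zeta$.

Let $\Theta=\{(u,hv):v\in[-1,1]^d\}\subset\R^{d+1}$, let $n\ge d$, and put
$\epsilon=\frac13\sqrt{d/n}$. For $\omega\in\{-1,1\}^d$ define $P_\omega$ as follows.
Draw $j$ uniformly from $\{1,\dots,d\}$, draw $Y\in\{-1,1\}$ with mean
$\epsilon\omega_j$, and set $X=(Y,e_j)$, where $e_j$ is the $j$th basis vector. The loss
of $\theta=(u,hv)$ is $\phi(u+hYv_j)\le M$. Hence
\[
\inf_\Theta L\le M-a-a\epsilon,\qquad
L_\alpha(\theta)\ge M-a-\frac{a\epsilon}d\langle\omega,v\rangle-2\zeta-\alpha M .
\]
For an estimator $(u,h\hat v)$, let $\pi$ be the proportion of coordinates with
$\omega_j\hat v_j\le0$. Then \eqref{e:goal} implies $a\epsilon\pi\le2\zeta+\alpha M$.

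If two vectors $\omega$ differ in one coordinate, the Kullback--Leibler divergence
between the laws of the sample is
$\frac nd\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3n\epsilon^2/d=1/3$. By Pinsker's
inequality, the mean of $\pi$ under a uniform $\omega$ is at least
$(1-1/\sqrt6)/2>1/4$. So for some $\omega$ we have $\pi>1/8$ with probability at least
$1/7$. Thus \eqref{e:goal} fails with probability at least $1/7$ whenever
\begin{equation}\label{e:lower}
2\zeta+\alpha M\le a\epsilon/8 .
\end{equation}

Let $\alpha=\frac1{100}\sqrt{d/n}=0.03\epsilon$. For the hinge loss take $u=0$ and
$h=1$, which gives $a=1$, $M=2$ and $\zeta=0$. For the logistic loss take $u=-2h$ with
$h$ large; as $h\to\infty$ we have $a/h\to1$, $M/h\to3$ and $\zeta\to0$. In both cases
\eqref{e:lower} holds.

Finally suppose that (i) fails. Let $C\ge1$ and $\gamma=1/(20000C)$. The continuous
function $\phi^{1/(1+\gamma)}$ is not midpoint convex. So there are $u,h$ such that
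$\phi(u)>\mu(x,x')^2$, where $x=\phi(u-h)^{1/2}$ and $x'=\phi(u+h)^{1/2}$. As $\phi$ is
convex, $x\ne x'$, and we choose the sign of $h$ so that $x>x'$. By
Lemma~\ref{l:mean}(a),
\[
\zeta\le\frac\gamma2(x-x')^2\le\frac{2\gamma a^2}M .
\]
Put $\epsilon_0=a/(144CM)\le1/288$, and choose $n\ge d$ such that
$\epsilon_0/2\le\epsilon\le\epsilon_0$. For $\alpha=Cd/n=9C\epsilon^2$ we get
$\alpha M\le a\epsilon/16$ and $2\zeta\le1152\gamma Ca\epsilon\le a\epsilon/16$. So
\eqref{e:lower} holds. As $C$ was arbitrary, (ii) fails.
\end{proof}

\end{document}
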